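# Approximation Algorithms for Counting Versions of MAX k-CUT and MAX BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Frieze–Jerrum rounding for MAX $k$-CUT is shown to lose no entropy: applied to the pair correlations of any random $k$-colouring, it returns a random colouring whose entropy is at least as large. Polynomial-time algorithms are derived for two problems on graphs with non-negative weights: (a) estimating the partition function of the anti-ferromagnetic $k$-state Potts model, up to a change of temperature by the Frieze–Jerrum ratio, and (b) estimating the number of cuts, or of bisections, of weight at least $t$, up to a change of $t$ by a factor $0{\cdot}877$. The first algorithm is deterministic and the second randomised.

## 1 Introduction

Goemans and Williamson [7] showed how to find a heavy cut in a graph by rounding a semidefinite program, and Frieze and Jerrum [5] extended the method to $k$-cuts and bisections. These algorithms deliver one good partition. We ask whether the same method can tell us *how many* good partitions there are.

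Let $V=\{1,\dots,n\}$, let $w_{ij}=w_{ji}\ge0$ be weights with $w_{ii}=0$, and fix $k\ge2$. The weight $w(x)$ of a colouring $x\in\{1,\dots,k\}^V$ is the sum of $w_{ij}$ over pairs $i<j$ with $x_i\ne x_j$. Represent the colours by unit vectors $a_1,\dots,a_k$ with pairwise inner products $-1/(k-1)$. The relaxation used in [5] is

$$\begin{array}{rll}\mathrm{SDP}_k:&\text{maximise}&W(v)=\frac{k-1}{k}\sum_{i<j}w_{ij}(1-v_i\cdot v_j)\\ &\text{subject to}&|v_i|=1,\quad v_i\cdot v_j\ge-1/(k-1).\end{array}$$

To *round* a solution, draw independent standard normal vectors $z_1,\dots,z_k$, and give vertex $i$ the colour $c$ that maximises $v_i\cdot z_c$. Frieze and Jerrum show that, for every feasible $v$, the resulting colouring $\widehat X$ satisfies

$$\mathbf E\,w(\widehat X)\ge\alpha_kW(v).\tag{1}$$

Here $\alpha_2=0{\cdot}8785\ldots$, $\alpha_3=0{\cdot}8360\ldots$ and $\alpha_k=1-k^{-1}+(2+o(1))k^{-2}\ln k$. (See [6] for the present knowledge of these constants.)

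Any random colouring $X$ yields a feasible solution, namely vectors with $v_i\cdot v_j=\mathbf E(a_{X_i}\cdot a_{X_j})$. We call these the *vectors of $X$*. They record only the statistics of pairs, and one might expect rounding to concentrate on far fewer colourings than $X$ does. In the sense of entropy this never happens. Write $H$ for Shannon entropy, with natural logarithms.

**Theorem 1** *Let $X$ be any random $k$-colouring, and let $\widehat X$ be obtained by rounding the vectors of $X$. Then $H(\widehat X)\ge H(X)$.*

The proof places between the two entropies a quantity that can be maximised by semidefinite programming. This gives an algorithm for

$$Z_k(w)=\sum_x e^{w(x)},$$

the partition function of the anti-ferromagnetic Potts model. Frieze and Jerrum remark that MAX $k$-CUT is the ground state problem for this model. We show that their ratio holds at every temperature.

**Theorem 2** *For each $k\ge2$ there is a deterministic algorithm, running in time polynomial in the input size and $\log\varepsilon^{-1}$, that takes non-negative weights $w$ and computes a number $F$ with*

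$$\ln Z_k(w)\le F\le\ln Z_k(w/\alpha_k)+\varepsilon.$$

*In particular, $\alpha_k(F-\varepsilon)\le\ln Z_k(w)\le F$.*

Some change of temperature is needed: unless NP = RP, $Z_2$ cannot be approximated even within $e^{cn}$, for some $c>0$ [23]. Moreover, by scaling up $w$, any improvement on $\alpha_k$ would carry over to the value of MAX $k$-CUT. Under the Unique Games Conjecture, the constant is therefore optimal for $k=2$ [12, 17] and $k=3$ [10], and optimal to within $o(k^{-2}\ln k)$ for large $k$ [12]. For $k=2$, a recent preprint [18] obtains the hardness from P $\ne$ NP alone.

The closest earlier work is that of Li and Risteski [16]. They approximate $\ln Z_2(w)$ with ratio $\frac12$, and prove that hyperplane rounding has entropy $\Omega(n)$ if enough independent noise is added first. The high entropy of thresholded Gaussians had been observed numerically by Bethge and Berens [4]. Wainwright and Jordan [24] bound entropy from above by a log-determinant, and Pabbaraju, Wang and Kolter [20] use semidefinite rounding for importance sampling in Potts models. Convex hierarchies give good additive approximations to $\ln Z$ on dense graphs [11, 22].

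Our last result concerns the count itself. Take $k=2$, let $\Omega$ be either the set of all 2-colourings or (for even $n$) the set of bisections, and put

$$N(t)=|\{x\in\Omega:w(x)\ge t\}|.$$

**Theorem 3** *For either choice of $\Omega$ there is a randomised algorithm, running in time polynomial in the input size and $\varepsilon^{-1}$, that takes non-negative weights $w$ and $t\ge0$, and computes $\widehat N$ such that, with probability at least $\frac34$,*

$$N(t)\le\widehat N\le(1+\varepsilon)\,N(0{\cdot}877\,t).$$

Uniform sampling achieves this with any constant below $\frac12$ in place of $0{\cdot}877$, and we know of no better earlier guarantee for general graphs. The hardness results just cited apply to any constant above $\alpha_2$. (For bisections, add $n$ isolated vertices.) Austrin, Benabbas and Georgiou [1] find a single bisection with ratio $0{\cdot}8776$, and we rely on their computer-assisted inequality. The polynomial in Theorem 3 has enormous degree.

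## 2 Counting k-cuts by weight

For unit vectors $v_1,\dots,v_n$, define the *residual* $s_i\in[0,1]$ to be the squared distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$. Let

$$\theta_k(s)=s\ln k+(1-k^{-1})(\sqrt s-s).$$

Since $\ln k>1-k^{-1}$, this function is increasing and concave. Our algorithm solves

$$\begin{array}{rll}\mathrm{ENT}_k:&\text{maximise}&W(v)+\sum_i\theta_k(s_i)\\ &\text{subject to}&|v_i|=1,\quad v_i\cdot v_j\ge-1/(k-1).\end{array}$$

To see that this is a semidefinite program, let $Y^{(i)}$ be the Gram matrix of $v_1,\dots,v_i$. Then $s_i$ is the largest number that can be subtracted from the last diagonal entry of $Y^{(i)}$ while leaving it positive semidefinite. We may therefore treat $s_i$ as a variable subject to this condition, and replace $\sqrt{s_i}$ by a variable $q_i$ with $q_i^2\le s_i$. Both variables have positive coefficients in the objective. The feasible region is bounded and contains a ball of inverse-polynomial radius about $Y=I$, $s_i=\frac12$, $q_i=0$. So the optimum can be found to within $\varepsilon$ in the time claimed [8].

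We show that $\sum_i\theta_k(s_i)$ bounds entropy from above before rounding, and from below after it. For a probability vector $p$, write $|p|^2=\sum_cp_c^2$. Also let $\eta(y)=-y\ln y$.

**Lemma 4** *If $p$ is a probability vector of length $k$ and $s=1-|\sum_cp_ca_c|^2$, then $H(p)\le\theta_k(s)$.*

**Proof** Let $\varrho=|\sum_cp_ca_c|$, so that $\varrho^2=(k|p|^2-1)/(k-1)$. Equality holds when $\varrho$ is 0 or 1, so suppose $0<\varrho<1$. Put

$$y_0=\frac{1-\varrho}{k},\qquad y_1=\frac{1+(k-1)\varrho}{k},\qquad p^*=(y_1,y_0,\dots,y_0).$$

Then $|p^*|=|p|$. We first check the known fact [9] that $H(p)\le H(p^*)$. The inner product of $\sum_bp_ba_b$ with $a_c$ is $(kp_c-1)/(k-1)$ and is at most $\varrho$, so $p_c\le y_1$. Let $q$ be the quadratic that agrees with $\eta$ at $y_0$ and $y_1$ and has the same derivative at $y_0$. As $\eta'''>0$, the interpolation error $\eta(y)-q(y)$ has the sign of $(y-y_0)^2(y-y_1)$. Thus $\eta\le q$ on $[0,y_1]$, and

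$$H(p)\le\sum_cq(p_c)=\sum_cq(p_c^*)=H(p^*).$$

Now let $B(y)=(1+y)\ln(1+y)-y$, so that

$$\ln k-H(p^*)=k^{-1}B((k-1)\varrho)+(1-k^{-1})B(-\varrho).$$

The ratio $B(y)/y^2=\int_0^1(1-u)(1+uy)^{-1}du$ is decreasing. Hence the first term is at least $k^{-1}\varrho^2B(k-1)=(1-s)(\ln k-1+k^{-1})$. Comparing derivatives gives $1-\ln(1-\varrho)\le\sqrt{(1+\varrho)/(1-\varrho)}$, and multiplying by $1-\varrho$ gives $B(-\varrho)\ge1-\sqrt s$. Together these yield $\ln k-H(p^*)\ge\ln k-\theta_k(s)$. $\square$

**Corollary 5** *If the vectors of $X$ have residuals $s_i$, then $H(X)\le\sum_i\theta_k(s_i)$.*

**Proof** Let $p$ be the conditional distribution of $X_i$ given $X_1,\dots,X_{i-1}$. The conditional mean predicts $a_{X_i}$ at least as well as any linear combination of the earlier $a_{X_j}$, so

$$\mathbf E\Big(1-\Big|\sum_cp_ca_c\Big|^2\Big)\le\min_\gamma\mathbf E\Big|a_{X_i}-\sum_{j<i}\gamma_ja_{X_j}\Big|^2=s_i.$$

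By Lemma 4 and Jensen's inequality, $H(X_i\mid X_1,\dots,X_{i-1})\le\theta_k(s_i)$. Sum over $i$. $\square$

(Ordentlich [19] also relates entropy to sequential prediction errors, for binary variables.) The opposite bound rests on the following lemma, whose proof closes the section.

**Lemma 6** *Let $\zeta,\xi$ be independent standard normal vectors in $\mathbb R^d$. Let $f$ be a measurable function on $\mathbb R^d$ with finitely many values, and let $p$ be the distribution of $f(\xi)$. Then, for $0\le s\le1$,*

$$H\big(f(\sqrt{1-s}\,\zeta+\sqrt s\,\xi)\,\big|\,\zeta\big)\ge sH(p)+(1-|p|^2)(\sqrt s-s).$$

**Corollary 7** *Let $v_1,\dots,v_n$ be unit vectors with residuals $s_i$, and let $z_1,\dots,z_d$ be independent standard normal vectors. Suppose $X_i=f_i(v_i\cdot z_1,\dots,v_i\cdot z_d)$ takes finitely many values, with distribution $p^{(i)}$. Then*

$$H(X)\ge\sum_i\Big(s_iH(p^{(i)})+(1-|p^{(i)}|^2)(\sqrt{s_i}-s_i)\Big).$$

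**Proof** Condition on the projections of $z_1,\dots,z_d$ onto the span of $v_1,\dots,v_{i-1}$. These determine $X_1,\dots,X_{i-1}$, so the resulting conditional entropy of $X_i$ is at most $H(X_i\mid X_1,\dots,X_{i-1})$. The argument of $f_i$ is the sum of a known normal vector with covariance $(1-s_i)I$ and an independent one with covariance $s_iI$. Apply Lemma 6 and sum over $i$. $\square$

**Proof of Theorems 1 and 2** In the rounding of [5], each $\widehat X_i$ is uniform on $k$ colours. So for any feasible vectors, Corollary 7 gives

$$H(\widehat X)\ge\sum_i\theta_k(s_i).\tag{2}$$

With Corollary 5, this proves Theorem 1.

By the Gibbs variational principle, $\ln Z_k(w)$ is the maximum of $\mathbf E\,w(X)+H(X)$ over random colourings $X$. Let $F^*$ be the optimum of $\mathrm{ENT}_k$. The vectors of $X$ satisfy $W(v)=\mathbf E\,w(X)$, so Corollary 5 gives $\ln Z_k(w)\le F^*$. Rounding an optimal solution and using (1) and (2), we obtain

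$$F^*\le\alpha_k^{-1}\mathbf E\,w(\widehat X)+H(\widehat X)\le\ln Z_k(w/\alpha_k).$$

Output any $F\in[F^*,F^*+\varepsilon]$. The last assertion of Theorem 2 holds because $Z_k(w/\alpha_k)\le Z_k(w)^{1/\alpha_k}$. $\square$

It remains to prove Lemma 6. The weaker bound $sH(p)$ is the Gaussian strong data processing inequality, and is not enough here. When $f$ has two values, half-spaces are known to be extremal [14]. We use a heat flow argument in the manner of Bakry and Ledoux [2], together with the subadditivity of rotations used by Kindler and O'Donnell [13].

**Proof of Lemma 6** Let $g$ and $G$ be the standard normal density and distribution function, and let $J(y)=g(G^{-1}(y))$. Then $JJ''=-1$ and $J(0)=J(1)=0$. We first show that

$$J(y)^2\le2y^2\ell(y),\qquad\text{where }\ell(y)=\ln(1/y)-\tfrac35(1-y).\tag{3}$$

Put $U=y\sqrt{2\ell}$ and $u=3y/5$. Differentiation gives

$$UU''=-1+2u-\frac{(1-u)^2}{2\ell}.$$

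The function $(1-u)^2/(4u)-\ell$ has derivative $(3u-1)(1-u)/(4u^2)$ with respect to $u$. Its minimum is therefore at $u=\frac13$, where it equals $\frac35-\ln\frac95>0$. Hence $UU''\le-1$. Now $J-U$ vanishes at 0 and 1. At a positive interior maximum we would have $(J-U)''\ge1/U-1/J>0$, which is impossible. This proves (3).

Next let $Q(s)$ be the probability that $f$ differs at two standard normal vectors with correlation $1-s$. Thus $Q(1)=1-|p|^2$. We claim that

$$Q(s)\ge\frac8{3\pi}\,Q(1)\sqrt s.\tag{4}$$

Let $\phi_j=2^{-j}\pi/2$ and $\tau_j=1-\cos\phi_j\le\phi_j^2/2$. Move from $\zeta$ to $\xi$ along the arc $\zeta\cos\phi+\xi\sin\phi$ in $2^j$ equal steps. The union bound gives $Q(1)\le2^jQ(\tau_j)$, so

$$Q(\tau_j)\ge\frac{2\sqrt2}{\pi}\,Q(1)\sqrt{\tau_j}.$$

By the Hermite expansion, $1-Q(s)$ is a power series in $1-s$ with non-negative coefficients, so $Q$ is concave on $[0,1]$. Any $s\in(0,1]$ lies in an interval $[\tau_{j+1},\tau_j]=[a^2,b^2]$, where $b/a=2\cos(\phi_j/4)\le2$. On this interval the chord of the square root satisfies

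$$\frac{s+ab}{a+b}\ge\frac{2\sqrt{ab}}{a+b}\sqrt s\ge\frac{2\sqrt2}3\sqrt s,$$

and (4) follows.

Discard any values of $f$ that have probability zero. For $s>0$, define

$$M_c(y,s)=\Pr\big(f(y+\sqrt s\,\xi)=c\big)>0.$$

The entropy to be bounded is $\psi(s)=\sum_c\mathbf E\,\eta(M_c)$, with $M_c$ evaluated at $y=\sqrt{1-s}\,\zeta$. In the same notation, $Q(s)=\sum_c\mathbf E\,M_c(1-M_c)$.

We have $\nabla M_c=s^{-1/2}\,\mathbf E(\xi\,1_A)$, where $A$ is the event defining $M_c$. Among events of given probability, a half-space maximises $|\mathbf E(\xi\,1_A)|$. Thus $|\nabla M_c|\le J(M_c)/\sqrt s$.

If $B_\tau$ is Brownian motion, then $M_c(B_\tau,1-\tau)$ is a martingale. Apply Itô's formula to $\eta(M_c)$. By the gradient bound and (3), its coefficients are bounded while $s$ stays away from 0, so we may take expectations. This gives

$$s\psi'(s)=\frac s2\sum_c\mathbf E\,\frac{|\nabla M_c|^2}{M_c}\le\sum_c\mathbf E\,M_c\,\ell(M_c)=\psi(s)-\tfrac35Q(s).$$

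Since $\frac35\cdot\frac8{3\pi}>\frac12$, inequality (4) yields $(\psi(s)/s)'\le-\frac12Q(1)s^{-3/2}$. Integrating from $s$ to 1, where $\psi(1)=H(p)$, we find

$$\psi(s)/s\ge H(p)+Q(1)(s^{-1/2}-1).$$

This is the lemma for $s>0$, and the case $s=0$ is trivial. $\square$

## 3 Counting cuts and bisections above a threshold

Theorem 3 does not follow from Theorem 2. A distribution may have large entropy and large expected weight because it mixes many light cuts with a few heavy ones. We need a rounding whose weight is *concentrated*. We obtain one by the conditioning method of [3, 21], and must then show that entropy survives when the variables are biased.

Write cuts as $x\in\{-1,1\}^V$, and let $m(x)=n^{-1}\sum_ix_i$. Setting aside the trivial case $w=0$, scale so that $\sum_{i<j}w_{ij}=1$. We treat bisections. For unrestricted cuts, omit every term involving $m$, and the balancing step.

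Consider unit vectors $v_0,v_1,\dots,v_n$, with *biases* $b_i=v_0\cdot v_i$. Call them *consistent* if, for all $1\le i<j\le n$, some pair of $\pm1$ random variables has means $b_i,b_j$ and mean product $v_i\cdot v_j$. In this section the residual $s_i$ is the squared distance from $v_i$ to the span of $v_0,\dots,v_{i-1}$.

When all $|b_i|<1$, put $u_i=(v_i-b_iv_0)/\sqrt{1-b_i^2}$. To *round with means $r_i$*, draw a standard normal vector $z$. Set $X_i=1$ if $u_i\cdot z\le G^{-1}((1+r_i)/2)$, and $X_i=-1$ otherwise.

**Lemma 8** (Austrin, Benabbas and Georgiou [1]) *For consistent vectors with all $|b_i|<1$, there are means $r_i$ such that $|r_i|\le|b_i|$, $\;|\sum_ir_i|\le|\sum_ib_i|$, and*

$$\Pr(X_i\ne X_j)\ge0{\cdot}8776\,(1-v_i\cdot v_j)/2\quad\text{for all }i<j.$$

Their rule starts from $r_i=cb_i$ with $c=0{\cdot}8056$. It pairs positive with negative biases in decreasing order of modulus, and moves both members of a pair $\{i,j\}$ away from zero by $(1-c)\min(|b_i|,|b_j|)^{1{\cdot}618}$. The first two properties are immediate. The third is their pairwise estimate, proved by interval arithmetic.

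Let $h(s)$ be the entropy of a $\pm1$ variable of variance $s$. Then

$$h(s)=\ln2-\sum_{j\ge1}\frac{(1-s)^j}{2j(2j-1)},$$

so $h$ is increasing and concave.

**Lemma 9** *Rounding with means $|r_i|\le|b_i|<1$ gives $H(X)\ge\sum_ih(s_i)$.*

**Proof** From the series,

$$-h''(s)=\sum_{j\ge2}\frac{j-1}{2(2j-1)}(1-s)^{j-2}\le\frac1{4s}.$$

As $h(s)-sh'(s)\to0$ when $s\to0$, it follows that $h(s)-sh'(s)\le s/4$. Equivalently, $(h(s)/s)'\ge-1/(4s)$. Integrating from $yq$ to $q$, for $0<y,q\le1$, gives

$$h(yq)\le yh(q)+\tfrac14yq\ln(1/y)\le yh(q)+\tfrac12q(\sqrt y-y).\tag{5}$$

The outer inequality also holds at $y=0$.

The residual of $u_i$ in the sequence $u_1,\dots,u_n$ is $y=s_i/(1-b_i^2)$. Take $q=1-r_i^2$. Then the right side of (5) is the $i$th term in Corollary 7, applied to the $u_i$ with $d=1$. Since $yq\ge s_i$, that term is at least $h(s_i)$. $\square$

We now set up the relaxation. Fix the constants

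$$\lambda=10^{-4},\qquad\delta=\lambda^2/40,\qquad R=\delta^{-2}+(\lambda\delta^2)^{-2}.$$

Assume $n\ge2R+4$, since smaller instances can be enumerated. Let $\mathcal L$ be the set of linear functionals $L$, defined on functions of degree at most $2R+4$ on $\{-1,1\}^V$, such that $L(1)=1$ and $L(q^2)\ge0$ whenever $\deg q\le R+2$. Such a functional assigns compatible probability distributions to all sets of at most $R+2$ variables.

For $|S|\le R$ and $\sigma\in\{-1,1\}^S$, let $1_\sigma$ be the indicator of $x_S=\sigma$, and let $p_\sigma=L(1_\sigma)$. If $p_\sigma>0$, put $L_\sigma(q)=L(1_\sigma q)/p_\sigma$. With $x_0=1$, the numbers $L_\sigma(x_ix_j)$ are the inner products of consistent unit vectors $v_0,\dots,v_n$. In terms of their residuals, define the *deficit* and the *error* by

$$\Delta_\sigma=\sum_{i=1}^n\big(\ln2-h(s_i)\big),\qquad e_\sigma=\big(t-L_\sigma(w)\big)_++|L_\sigma(m)|.$$

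Omitting terms with $p_\sigma=0$, let

$$\Psi(L)=\max_{|S|\le R}\ \sum_{\sigma\in\{-1,1\}^S}p_\sigma\big(\Delta_\sigma+ne_\sigma/\delta\big).$$

Taking the worst conditioning set follows Risteski [22], who uses marginal entropies where we use $h(s_i)$.

The function $\Psi$ is convex. Indeed,

$$p_\sigma s_i=\min_\gamma L\Big(1_\sigma\Big(x_i-\sum_{0\le j<i}\gamma_jx_j\Big)^2\Big)$$

is concave in $L$, while $(p,a)\mapsto p\,h(a/p)$ is concave and is increasing in $a$. The terms $p_\sigma e_\sigma$ are plainly convex. For $t\le1$ we have $0\le\Psi=O(n)$. Also $\mathcal L$ is bounded, and contains a ball of inverse-polynomial radius about the uniform expectation. So the ellipsoid method [8] carries out Step 2 below in polynomial time. Put $D_0=2\lambda^{-1}\ln\big(8^{R+1}e(n+1)\big)$.

**COUNT**

Step 1. If $t>1$, output 0 and stop. If $t<\frac14$, go to Step 4.

Step 2. Find a number $D$ with $\min_{\mathcal L}\Psi<D\le\min_{\mathcal L}\Psi+1$.

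Step 3. If $D>n$, output 0 and stop. Otherwise, if $D\ge D_0$, output $2^{n+R}e^{1-D}$ and stop.

Step 4. By sampling uniformly from $\Omega$, output a number that lies between $N(0{\cdot}877t)$ and $(1+\varepsilon)N(0{\cdot}877t)$ with probability at least $\frac34$.

The next two lemmas show that Step 3 is correct and that Step 4 needs only polynomially many samples.

**Lemma 10** *If Step 2 is reached and $N(t)>0$, then $D\le n$ and $N(t)\le2^{n+R}e^{1-D}$.*

**Proof** Let $X$ be uniform on the set counted by $N(t)$, and let $L$ be its expectation. All errors vanish, so $D\le n\ln2+1\le n$. Use the argument of Corollary 5, conditional on $X_S=\sigma$, with $h$ in place of $\theta_k$ and a constant allowed in the linear predictor. It gives $H(X\mid X_S=\sigma)\le n\ln2-\Delta_\sigma$. Hence, for every $S$,

$$\ln N(t)=H(X)\le(n+R)\ln2-\sum_\sigma p_\sigma\Delta_\sigma.$$

Choose $S$ attaining $\Psi(L)$, and recall that $\Psi(L)\ge D-1$. $\square$

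**Lemma 11** *If $\frac14\le t\le1$ and $D\le n$, then*

$$N(0{\cdot}877t)\ge4^{-(R+1)}e^{-(1-\lambda/2)D}\,|\Omega|.$$

**Proof** Fix $L$ with $\Psi(L)\le D$. We construct a random bisection that is nearly always heavy and has small relative entropy.

*Conditioning.* Let $\mu_i=\frac1{2n}+\frac14\sum_jw_{ij}$, a probability distribution on $V$. Let $T=\{i:\mu_i>\delta^2\}$, so that $|T|<\delta^{-2}$. Write $C^\sigma_{ij}=L_\sigma(x_ix_j)-L_\sigma(x_i)L_\sigma(x_j)$.

Start with $S=T$. The average variance $\sum_\sigma p_\sigma\sum_i\mu_iC^\sigma_{ii}$ lies in $[0,1]$. By the law of total variance, adding $j$ to $S$ lowers it by at least $\sum_\sigma p_\sigma\sum_i\mu_i(C^\sigma_{ij})^2$. Add vertices for as long as this last quantity exceeds $(\lambda\delta^2)^2$ for some $j$. The process stops with $|S|<R$. Averaging over $j$ and applying Cauchy–Schwarz, we then have

$$\sum_\sigma p_\sigma\sum_{i,j}\mu_i\mu_j|C^\sigma_{ij}|\le\lambda\delta^2.\tag{6}$$

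Since $\Psi(L)\le D\le n$, we also have

$$\sum_\sigma p_\sigma\Delta_\sigma\le D,\qquad\sum_\sigma p_\sigma e_\sigma\le\delta.\tag{7}$$

*Rounding.* Choose $\sigma$ with probability $p_\sigma$. For $i\ge1$, replace its vector $v_i$ by $\sqrt{1-\lambda}\,v_i+\sqrt\lambda\,y_i$, where the $y_i$ are orthonormal and orthogonal to all the old vectors. The new vectors are consistent, since the change amounts to multiplying the variables by independent signs of mean $\sqrt{1-\lambda}$. Their biases satisfy $1-b_i^2\ge\lambda$, so

$$|u_i\cdot u_j|\le|C^\sigma_{ij}|/\lambda\qquad(i\ne j).\tag{8}$$

Their residuals are at least $\lambda+(1-\lambda)s_i$. By concavity of $h$, their deficit is therefore at most $(1-\lambda)\Delta_\sigma$.

Round the new vectors as in Lemma 8. For $i\in T$ the old vector was $\pm v_0$, so $u_i=y_i$. Thus, given $\sigma$, the signs on $T$ are independent of the other signs. Overwrite them by the constants that maximise the conditional expected weight, and call the result $X$. Overwriting does not lower the expected weight, costs at most $R\ln2$ in entropy, and changes $m$ by at most $2|T|/n\le\delta$. By Lemma 9 and (7),

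$$n\ln2-H(X)\le n\ln2-H(X\mid\sigma)\le(1-\lambda)D+R\ln2.\tag{9}$$

By Lemma 8, and because $t\ge\frac14$,

$$\begin{aligned}\mathbf E(w(X)\mid\sigma)&\ge0{\cdot}8776(1-\lambda)L_\sigma(w)\ge0{\cdot}877t+\lambda-e_\sigma,\\ |\mathbf E(m(X)\mid\sigma)|&\le e_\sigma+\delta.\end{aligned}\tag{10}$$

*Concentration.* Let $\Gamma_\sigma=\sum_{i,j\notin T}\mu_i\mu_j|u_i\cdot u_j|$. The diagonal terms contribute at most $\delta^2$, so (6) and (8) give $\sum_\sigma p_\sigma\Gamma_\sigma\le2\delta^2$.

We use the normal comparison inequality [15]. If two centred normal vectors have unit variances and correlations $\varrho_{ij}$ and $\varrho'_{ij}$, then their probabilities of lying in any translated orthant differ by at most

$$\frac1{2\pi}\sum_{i<j}|\arcsin\varrho_{ij}-\arcsin\varrho'_{ij}|.$$

Given $\sigma$, the event that two edges $A$ and $A'$ are both cut is a disjoint union of at most four such orthants. Compare with the normal vector in which the coordinates for $A$ are independent of those for $A'$. Since $|\arcsin\varrho|\le\pi|\varrho|/2$, the two cut indicators have covariance at most $\sum_{i\in A\setminus T,\,j\in A'\setminus T}|u_i\cdot u_j|$. (Singular cases, including overlapping edges, follow by continuity.) In the same way, $\operatorname{Cov}(X_i,X_j\mid\sigma)\le|u_i\cdot u_j|$ for $i,j\notin T$. As $\sum_jw_{ij}\le4\mu_i$ and $1/n\le2\mu_i$, we obtain

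$$\operatorname{Var}(w(X)\mid\sigma)\le16\Gamma_\sigma,\qquad\operatorname{Var}(m(X)\mid\sigma)\le4\Gamma_\sigma.$$

With (7) and (10), these give

$$\mathbf E\big(0{\cdot}877t+\lambda-w(X)\big)_+\le\delta+\sqrt{32}\,\delta\le7\delta,\qquad\mathbf E|m(X)|\le2\delta+\sqrt8\,\delta\le5\delta.$$

*Balancing.* Move a uniformly random set of $|m(X)|n/2$ vertices out of the larger side, obtaining a bisection $X'$. Given $X$, each vertex moves with probability at most $|m(X)|$, so $\mathbf E|w(X')-w(X)|\le10\delta$. By Markov's inequality,

$$\Pr\big(w(X')<0{\cdot}877t\big)\le17\delta/\lambda\le\lambda/2.\tag{11}$$

The left side of (9) is the relative entropy of $X$ with respect to the uniform distribution on all cuts. Balancing commutes with permutations of $V$, so it takes that distribution to the uniform distribution on $\Omega$. By data processing, the right side of (9) therefore bounds the relative entropy of $X'$ with respect to the uniform distribution on $\Omega$.

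Let $P=N(0{\cdot}877t)/|\Omega|$. Applying data processing once more, to the event $w\ge0{\cdot}877t$, and using (11), we find

$$(1-\lambda/2)\ln(1/P)-\ln2\le(1-\lambda)D+R\ln2.$$

Hence $\ln(1/P)\le(1-\lambda/2)D+2(R+1)\ln2$. $\square$

**Proof of Theorem 3** By Lemma 10, Steps 1 and 3 output 0 only when $N(t)=0$. If $D_0\le D\le n$, then Lemmas 10 and 11, with $|\Omega|\ge2^n/(n+1)$, give

$$N(t)\le2^{n+R}e^{1-D}\le\frac{2^ne^{-D}e^{\lambda D/2}}{4^{R+1}(n+1)}\le N(0{\cdot}877t).$$

It remains to bound the cost of Step 4. If it is reached with $t<\frac14$, then $N(0{\cdot}877t)\ge|\Omega|/3$, because $w\le1$ and $w$ has mean at least $\frac12$ on $\Omega$. Otherwise $D\le n$ and $D<D_0=O(\log n)$, and Lemma 11 gives $N(0{\cdot}877t)\ge n^{-O(1)}|\Omega|$. In either case $n^{O(1)}\varepsilon^{-2}$ samples suffice. $\square$

We do not know whether $0{\cdot}877$ can be raised to $\alpha_2$. Any better rule in Lemma 8 with the same first two properties would improve the constant correspondingly. Nor have we proved a threshold version of Theorem 2 for $k\ge3$. Lemma 6 already allows unequal colour probabilities, but our argument would also need $k$-colour counterparts of Lemmas 8 and 9.
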